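\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sch}{\mathcal{S}}

\begin{document}
\title{Neurons on a Complete Graph:\\ Three Families of Isochronous Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N\geq 3$ identical neurons on a complete graph. Their potentials grow at unit rate. A neuron that reaches $1$ is reset to $0$, and its spike moves every other potential from $x$ to $W(x)\in(0,1]$. The function $W$ is continuous and monotone, and it is analytic with positive derivative wherever it is less than $1$. For $W(x)=\min\{1,x+h\}$ the periodic configurations can have positive Lebesgue measure. We ask which other functions have this property, and we find two nonlinear families. In the first, every trajectory without mergers repeats after $N+2$ spikes. In the second, for even $N$, it repeats after $2N+2$ spikes. We prove that there are no further examples of period at most $2N-2$. For arbitrary periods we prove the same when the analytic part of $W$ continues to a meromorphic function on the plane, and for perfect, leaky and quadratic integrate-and-fire neurons with a rational pulse.
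\end{abstract}

\section{Introduction}

We consider $N\geq3$ identical neurons, each connected to all the others. The state of a neuron is a potential $x\in[0,1]$, which grows at unit rate. On reaching $1$ the neuron fires and restarts from $0$. At the same moment every other potential jumps from $x$ to $W(x)=x+f(x)$, where $f$ is the influence function. A neuron with $W(x)=1$ joins the firing neuron and stays with it forever. We call this event a \emph{merger}. This is the model of Pirogov, Rybko, Pervushin and Petrova \cite{PRPP}.

We assume that $W$ is \emph{admissible}. This means that $W\colon(0,1)\to(0,1]$ is continuous and nondecreasing, the interval $I=\{x:W(x)<1\}$ is not empty, and on $I$ the function $W$ is real analytic with $W'>0$. The function $f$ may have either sign.

It is convenient to observe the net when a neuron fires, just before the jumps. Put $m=N-1$. The distances $y=1-x$ of the other neurons from the threshold form a \emph{configuration}
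$$
0<y_1<y_2<\dots<y_m<1 .
$$
A configuration is \emph{periodic} if it reappears after some number of spikes, with no mergers. We call the net \emph{isochronous} if the periodic configurations have positive Lebesgue measure in this simplex.

Section~3 of \cite{PRPP} shows that the trapezoidal influence function gives an isochronous net when its height is small. The reason is simple: the jump is a translation, so it commutes with the free motion. Our goal is to find out whether a nonlinear jump can have the same effect. It can. Put
$$
h_n=\frac{1}{4\cos^2(\pi/n)} .
$$
The following nets are isochronous, with period $q$ counted in spikes:
\begin{align}
W(x)&=\min\{1,\,x+h\}, && 0\leq h<\tfrac1{N-1}, && q=N; \label{tr}\\
W(x)&=\min\{1,\,\log_h(1-h^{1-x})\}, && 0<h<h_{N+2}, && q=N+2; \label{log}\\
W(x)&=\min\{1,\,h/(1-x)\}, && 0<h<h_{N+1}, && q=2N+2, \label{hyp}
\end{align}
where in \eqref{hyp} the number $N$ must be even. The first line is the trapezoidal case. The other two are established in Theorem~\ref{th:ex}. In particular, the single excitatory function \eqref{log} with $h=1/4$ gives an isochronous net for every $N$.

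Our main result, Theorem~\ref{th:main}, is a converse. The list is complete among all admissible functions if $q\leq2N-2$. It is complete for every $q$ in a class that contains all admissible meromorphic functions and the usual integrate-and-fire models with rational pulses. It is also complete for every $q$ if $f$ continues analytically to the real line with $f'>-1$ and sublinear growth. We do not settle the case $q\geq 2N-1$ outside these two classes.

Most work on such nets concerns attraction. Mirollo and Strogatz \cite{MS} proved synchronization for concave charging curves, and \cite{MSS} surveys the contraction and expansion caused by monotone influence functions. The neutral states of the trapezoidal model and their basins are studied in \cite{Bot,PRPP,OK}. Li, Lin and Efstathiou \cite{LLE} found regions filled by orbits of a common period in nets with delayed pulses, and we follow them in using the word isochronous. We know of no earlier treatment of the inverse problem posed here. It is an analogue of Ivrii's question on the measure of periodic billiard orbits \cite{Iv}.

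The source of the periodicity in \eqref{log} and \eqref{hyp} is classical. It is the cyclic relabelling of points on the projective line, which underlies the Lyness five-cycle and Coxeter's friezes and recurrences \cite{Cox,CGM,MG}. Cross-ratios are also well known as integrals of sinusoidally coupled oscillators \cite{MMS}. Our contribution is the realization of this mechanism by a neuron net, and the converse theorem.

\section{Discrete time map and intervals between spikes}

Put $g(y)=W(1-y)$ for $y\in1-I$. If a spike causes no merger, the potentials after it are $g(y_1)>\dots>g(y_m)>0$ and $0$. The next spike comes after the time $1-g(y_1)$, and the next configuration is
\begin{equation}\label{T}
Ty=\bigl(g(y_1)-g(y_2),\ \dots,\ g(y_1)-g(y_m),\ g(y_1)\bigr).
\end{equation}
This is the map of \cite[Remark 2.1]{PRPP}. We shall use the same formula for continuations of $g$, and for points $y$ that are not configurations. If $g$ is analytic with $g'<0$ on an open interval $K$, then $T$ is an analytic diffeomorphism of $K^m$ onto an open subset of $\R^m$, and
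\begin{equation}\label{jac}
|\det DT(y)|=|g'(y_1)\cdots g'(y_m)| .
\end{equation}

The zero set of a nonzero analytic function on a connected open set has measure zero. Hence a net is isochronous if and only if $T^q=\id$, for some $q\geq1$, on a nonempty open set $U$ of configurations whose trajectories have no mergers. The least such $q$ is the \emph{period} of the net. By \eqref{jac}, an isochronous net cannot have $W'<1$ everywhere on $I$, nor $W'>1$ everywhere on $I$.

\begin{theorem}\label{th:N}
The period of an isochronous net is at least $N$. A net is isochronous with period $N$ if and only if it is of the form \eqref{tr}.
\end{theorem}

\begin{proof}
For $W(x)=\min\{1,x+h\}$ the map $T$ cyclically permutes the $N$ numbers
$$
y_1,\quad y_2-y_1,\quad\dots,\quad y_m-y_{m-1},\quad 1+h-y_m ,
$$
whose sum is $1+h$. There are no mergers exactly when all of them exceed $h$. This defines an open set, which is nonempty if and only if $(N-1)h<1$.

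Now take any isochronous net, and continue the trajectories starting in $U$ periodically to negative times. Let $\tau_k$ be the time between the spikes $k-1$ and $k$. The neuron reset at the spike $i$ fires again at the spike $i+N$. Its potential $x_{i,k}$ just before the spike $k$ satisfies
\begin{equation}\label{life}
x_{i,i+1}=\tau_{i+1},\qquad x_{i,k+1}=W(x_{i,k})+\tau_{k+1},\qquad x_{i,i+N}=1 .
\end{equation}
Thus the configuration at the spike $k$ is an analytic function of $\tau_{k-m+1},\dots,\tau_k$. Since $T$ is a local diffeomorphism, any $m$ consecutive intervals are local coordinates on $U$.

Let $\xi_k$ be the derivative of $\tau_k$ along a tangent vector to $U$. Then $\xi_{k+q}=\xi_k$, and differentiation of \eqref{life} gives
\begin{equation}\label{var}
\sum_{j=i+1}^{i+N}\xi_j\prod_{k=j}^{i+N-1}W'(x_{i,k})=0\qquad\text{for all } i .
\end{equation}
If $q\leq m$, we could choose the vector so that all $\xi_k=1$. This contradicts \eqref{var}, so $q\geq N$.

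Put $\ell=q-N+2\geq2$. The $m$ intervals $\tau_\ell,\dots,\tau_q$ are coordinates, so at each point of $U$ we can choose the vector with
\begin{equation}\label{choice}
\xi_\ell=1,\qquad \xi_{\ell+1}=\dots=\xi_q=0 .
\end{equation}
By periodicity $\xi_{3-N}=\dots=\xi_0=0$. Equation \eqref{var} with $i=2-N$ becomes
\begin{equation}\label{old}
\xi_1W'(x_{2-N,1})+\xi_2=0,\qquad\text{where } x_{2-N,1}=W^{-1}(1-\tau_2).
\end{equation}
If $\ell\leq N$ and $0\leq i\leq\ell-2$, then $\ell\leq i+N\leq q$, and \eqref{var} becomes
\begin{equation}\label{young}
\sum_{j=i+1}^{\ell}\xi_j\prod_{k=j}^{\ell-1}W'(x_{i,k})=0 .
\end{equation}

Suppose that $q=N$, so that $\ell=2$. Comparing \eqref{old} with \eqref{young} we get $W'(x_{2-N,1})=W'(x_{0,1})$. These are the potentials of two different neurons at the same spike, and they vary independently. So $W'$ is constant on an interval, and hence on $I$. By \eqref{jac} the constant is $1$. Admissibility now gives $W(x)=\min\{1,x+h\}$ with $h\geq0$.
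\end{proof}

The next two examples explain why we assume $N\geq3$ and analyticity.

\begin{example}
For $N=2$ we have $T=g$. Every decreasing involution $g$ of $(0,1)$ makes all configurations periodic.
\end{example}

\begin{example}
Let $N=3$, and let $W$ be a smooth increasing diffeomorphism of $[0,1]$ that fixes $1/3$ and $2/3$. Let it be affine near these points, with slopes $1/w$ and $w$. Near the equally spaced configuration, the deviations $\eta_k=\tau_k-1/3$ satisfy $\eta_k+w\eta_{k+1}+\eta_{k+2}=0$. If $w=-2\cos(2\pi p/q)$ with $1/4<p/q<1/2$, all nearby configurations return after $q$ spikes.
\end{example}

\section{Logarithmic and hyperbolic $\boldsymbol{W(x)}$ dynamics}

We turn to the two nonlinear families. Denote by $\mathcal F$ the set of configurations whose trajectories have no mergers.

\begin{theorem}\label{th:ex}
Let $N\geq3$.
\begin{itemize}
\item[\rm 1)] Let $W(x)=\min\{1,\log_h(1-h^{1-x})\}$, $0<h<1/2$. Then $\mathcal F$ is open and $T^{N+2}=\id$ on $\mathcal F$. The set $\mathcal F$ is nonempty if and only if $h<h_{N+2}$, and in this case the period of the net is $N+2$.
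\item[\rm 2)] Let $W(x)=\min\{1,h/(1-x)\}$, $0<h<1$, and let $N$ be even. Then $\mathcal F$ is open and $T^{2N+2}=\id$ on $\mathcal F$. The set $\mathcal F$ is nonempty if and only if $h<h_{N+1}$, and in this case the period of the net is $2N+2$.
\item[\rm 3)] For the function of item {\rm 2)} and odd $N$, the set $\mathcal F$ has measure zero.
\end{itemize}
\end{theorem}

For these functions $g$ is given by $h^{y}+h^{g(y)}=1$ and by $g(y)=h/y$. In both cases it continues to a decreasing diffeomorphism of $(0,\infty)$. So $T$ maps the cone
$$
\mathcal C=\{0<y_1<\dots<y_m\}
$$
into itself. Since the last coordinate of $Ty$ is $g(y_1)$, a point of $\mathcal C$ lies in $\mathcal F$ exactly when $y_m<1$ along its whole orbit.

By an \emph{$n$-gon} we mean a sequence $(p_1,\dots,p_n)$ of distinct points of $\R\cup\{\infty\}$ in increasing cyclic order, with indices taken modulo $n$. Two polygons are equivalent if a M\"obius map sends one to the other, keeping the indices. The \emph{shift} is the map $(p_1,\dots,p_n)\mapsto(p_2,\dots,p_n,p_1)$. We use the cross-ratio
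$$
[a,b,c,d]=\frac{(a-b)(c-d)}{(a-c)(b-d)} .
$$
A polygon is \emph{regular} if it is a M\"obius image of $n$ equally spaced points of a circle. Its class is fixed by the shift, and any four consecutive vertices have cross-ratio $\sin^2(\pi/n)/\sin^2(2\pi/n)=h_n$.

The proof of item 1) rests on the following lemma. Its second statement will be needed in Section~\ref{s:gen}.

\begin{lemma}\label{l:kappa}
Let $\gamma,\kappa>0$, and define $g\colon(0,\infty)\to(0,\infty)$ by
\begin{equation}\label{kappa}
(e^{\gamma y}-1)(e^{\gamma g(y)}-1)=\kappa .
\end{equation}
If $\kappa=1$, then $T^{N+2}=\id$ on $\mathcal C$. If $\kappa\neq1$, then no iterate of $T$ is the identity on a nonempty open subset of $\mathcal C$.
\end{lemma}

\begin{proof}
Put $n=N+2$ and $u_j=e^{\gamma y_j}$. The correspondence
\begin{equation}\label{poly}
y\longmapsto(0,1,u_1,\dots,u_m,\infty)
\end{equation}
identifies $\mathcal C$ with the set of equivalence classes of $n$-gons. Let $u'_j$ be the numbers corresponding to $Ty$. Put
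$$
R(u)=1+\frac{\kappa}{u-1},\qquad \mu(u)=\frac{R(u_1)}{R(u)} .
$$
Since $e^{\gamma g(y_j)}=R(u_j)$, formula \eqref{T} shows that the M\"obius map $\mu$ acts by
$$
(1,u_1,u_2,\dots,u_m,\infty,1-\kappa)\longmapsto(0,1,u'_1,\dots,u'_{m-1},u'_m,\infty).
$$
For $\kappa=1$ this says that $T$ is the shift, and so $T^n=\id$.

For general $\kappa$, the map $T$ first moves the vertex $p_1=0$ to $1-\kappa$ and then applies the shift. In a form invariant under M\"obius maps, the move $p_i\mapsto p_i^*$ is
\begin{equation}\label{move}
\frac{p_{i+1}-p_i^*}{p_i^*-p_{i-1}}=\kappa\,\frac{p_{i+1}-p_i}{p_i-p_{i-1}} .
\end{equation}
It keeps $p_i$ on the same arc between its neighbours. Thus $T^n$ moves the vertices $p_1,\dots,p_n$ in turn.

Start from $p_1=0$, $p_2=\varepsilon$, $p_3=1$ and $p_j=j/\varepsilon$ for $4\leq j\leq n$. Let $\varepsilon\to0$. We claim that after any fixed number of moves $p_1$ and $p_2$ still tend to $0$, the vertex $p_3$ has a finite positive limit, and the other vertices tend to the point $\infty$. Indeed, as long as this holds, solving \eqref{move} gives the following.
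\begin{itemize}
\item The move of $p_1$ multiplies $p_2-p_1$ by $\kappa+o(1)$.
\item The move of $p_2$ multiplies $p_2-p_1$ by $\kappa^{-1}+o(1)$.
\item The move of $p_3$ multiplies $p_3-p_2$ by $\kappa^{-1}+o(1)$.
\item Since $n\geq5$, each of $p_4$ and $p_n$ has one neighbour tending to $\infty$ and one with a finite nonnegative limit. Writing \eqref{move} in the coordinate $1/(1+p)$, we see that the moved vertex still tends to $\infty$.
\item The vertices $p_j$ with $4<j<n$ stay on the shrinking arc from $p_4$ to $p_n$.
\end{itemize}
This proves the claim by induction. It also shows that $T^{qn}$ multiplies the invariant
$$
[p_1,p_2,p_3,p_4]=\frac{p_2-p_1}{p_3}\,(1+o(1))
$$
by $\kappa^q+o(1)$. If $T^q=\id$ on an open set, then $T^q=\id$ on $\mathcal C$ by analyticity, and hence $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ex}]
a) The function of item 1) is \eqref{kappa} with $\kappa=1$ and $h=e^{-\gamma}$. So $T^{N+2}=\id$ on $\mathcal C$. The regular $(N+2)$-gon gives a fixed point $y^*$, and by \eqref{poly}
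$$
h^{y_m^*}=1/u_m=[u_m,\infty,0,1]=h_{N+2}.
$$
Thus $y_m^*<1$ if and only if $h<h_{N+2}$.

b) Let $g(y)=h/y$ and $n=N+1$. Attach to $y$ the $n$-gon $(p_1,\dots,p_n)=(0,y_1,\dots,y_m,\infty)$. The M\"obius map $t\mapsto h/y_1-h/t$ sends its shift to the polygon attached to $Ty$. Hence the polygons attached to $y$ and $T^ny$ are equivalent. The equivalence fixes $0$ and $\infty$, so
$$
T^ny=\lambda y\qquad\text{for some }\lambda=\lambda(y)>0 .
$$
Also $T(cy)=c^{-1}Ty$ for $c>0$. If $N$ is even, then $n$ is odd, and
$$
T^{2n}y=T^n(\lambda y)=\lambda^{-1}T^ny=y .
$$
The points $y$ with a regular polygon form a ray. The map $T$ preserves this ray and inverts the scale, so it has a fixed point $y^*$ there. At this point $y_m^*=h/y_1^*$ and $y_1^*/y_m^*=[y_m^*,\infty,0,y_1^*]=h_{N+1}$. Thus $(y_m^*)^2=h/h_{N+1}$, and $y_m^*<1$ if and only if $h<h_{N+1}$.

c) In items 1) and 2) the set $\mathcal F$ is now given by finitely many strict inequalities, so it is open. It contains $y^*$ if $y_m^*<1$. Suppose that $y_m^*\geq1$ and that some orbit lies in $\mathcal F$. We compare it with $y^*$, as in the uniqueness proof of \cite[Theorem 2.1]{PRPP}. At every point of this periodic orbit $y_m<y_m^*$. From
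$$
(Ty)_j=(Ty)_m-g(y_{j+1}),\qquad j<m,
$$
we get by downward induction that $y_j<y_j^*$ at every point of the orbit, for all $j$. But then $(Ty)_m=g(y_1)>g(y_1^*)=y_m^*$, a contradiction.

By analyticity, the period of the net is the order of $T$ on $\mathcal C$. It divides $N+2$ or $2N+2$ respectively, and it is at least $N$ by Theorem~\ref{th:N}. In item 2) it is not $N+1$, because $T^{N+1}$ inverts the scale. This proves items 1) and 2).

d) Let $g(y)=h/y$ and let $N$ be odd, so that $m$ and $n$ are even. Let $a_k$ be the last coordinate of $T^ky$, and put $s_k=[p_{k-1},p_k,p_{k+1},p_{k+2}]$. We have $a_0a_1=hy_m/y_1=h/s_0$, and by the shift property $a_ka_{k+1}=h/s_k$ for all $k$. Therefore
$$
\lambda=\frac{a_n}{a_0}=\frac{s_0s_2\cdots s_{n-2}}{s_1s_3\cdots s_{n-1}}
=\left(\frac{y_1(y_3-y_2)\cdots(y_{m-1}-y_{m-2})}{(y_2-y_1)(y_4-y_3)\cdots(y_m-y_{m-1})}\right)^{2}.
$$
In the last step the differences $p_i-p_{i+2}$ cancel, and each difference $p_i-p_{i+1}$ occurs twice. So $\lambda\neq1$ almost everywhere. Since $T^{kn}y=\lambda^ky$ and $T^{kn+1}y=\lambda^{-k}Ty$, an orbit with $\lambda\neq1$ is unbounded and does not lie in $\mathcal F$.
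\end{proof}

\begin{example}
Take $h=1/4$. Then $h<h_n$ for every $n\geq 3$. Both functions have $f\geq0$, because $h^x+h^{1-x}\geq2\sqrt h=1$ and $x(1-x)\leq h$. So one excitatory logarithmic function is isochronous for all $N$, whereas a trapezoid of fixed height $h>0$ is isochronous for only finitely many $N$. Here is a trajectory of the logarithmic net with $N=3$, in the coordinates $(4^{y_1},4^{y_2})$:
$$
\bigl(\tfrac53,3\bigr)\to\bigl(\tfrac53,\tfrac52\bigr)\to\bigl(\tfrac32,\tfrac52\bigr)\to\bigl(\tfrac95,3\bigr)\to\bigl(\tfrac32,\tfrac94\bigr)\to\bigl(\tfrac53,3\bigr).
$$
Three neurons produce a rhythm of five spikes, and so do all nearby configurations.
\end{example}

\begin{remark}
In the variable $v=1-h^x$ the net \eqref{log} consists of leaky neurons $\dot v=\gamma(1-v)$, with reset value $0$, threshold $1-h$ and pulse $v\mapsto h/(1-v)$. Thus \eqref{log} and \eqref{hyp} describe the same pulse, with and without a leak. For \eqref{log}, the equations \eqref{life} say that the numbers $b_k=h^{1-\tau_k}$ satisfy
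$$
b_{k+N}=1-\cfrac{b_{k+N-1}}{1-\cfrac{b_{k+N-2}}{\ddots\ -\cfrac{b_{k+2}}{1-b_{k+1}}}}\ .
$$
This is Coxeter's recurrence of order $N-1$, whose period $N+2$ is classical \cite{Cox,CGM}. The dependence on parity in items 2) and 3) also has a known counterpart for friezes \cite[Section 1.8]{MG}.
\end{remark}

\section{General case of an analytic function $\boldsymbol{W(x)}$}\label{s:gen}

Below $\Phi(x)$ denotes one of the functions $x$, $e^{\gamma x}$, $\tan\gamma x$, where $\gamma>0$. The set $\Phi(\C)$ is the Riemann sphere with one or two points removed. For an isochronous net of period $q$ we consider three conditions:
\begin{itemize}
\item[(i)] $q\leq2N-2$;
\item[(ii)] $\Phi(W(x))=R(\Phi(x))$ on $I$, for one of the functions $\Phi$ and some function $R$ meromorphic on $\Phi(\C)$;
\item[(iii)] $f$ continues from $I$ to an analytic function on $\R$ with $f'>-1$ and $f(x)=o(|x|)$ as $|x|\to\infty$.
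\end{itemize}
With $\Phi(x)=x$, condition (ii) says that $W|_I$ continues to a meromorphic function on $\C$. The other two choices cover the neurons $\dot v=av^2+bv+c$ whose pulse is a rational function of $v$. Indeed, if $x$ is the phase of such a neuron, then $v$ is a M\"obius function of one of the $\Phi(x)$.

\begin{theorem}\label{th:main}
Let $N\geq3$, let $W$ be admissible, and let the net be isochronous with period $q$. If at least one of the conditions {\rm (i)}, {\rm (ii)}, {\rm (iii)} holds, then the net is of the form \eqref{tr}, or \eqref{log}, or \eqref{hyp} with $N$ even.
\end{theorem}

The proof uses four lemmas. The first two reduce (i) and (ii) to the case of a M\"obius map $R$. In the first one we use a theorem of Lie, see \cite[Chapter 2]{Ol}:

\emph{If a finite-dimensional Lie algebra of germs of real analytic vector fields at a point of the line contains a field that does not vanish at this point, then in some analytic local coordinate $u$ all its fields have the form $P(u)\partial_u$, where $P$ is a polynomial of degree at most $2$.}

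\begin{lemma}\label{l:lie}
For an isochronous net, {\rm (i)} implies {\rm (ii)} with a M\"obius map $R$.
\end{lemma}

\begin{proof}
If $W'$ is constant on $I$, take $\Phi(x)=x$. So assume that it is not. Then $q>N$ by Theorem~\ref{th:N}, and $\ell=q-N+2$ satisfies $3\leq\ell\leq N$.

a) \emph{A linear relation.} Take the tangent vector \eqref{choice}. The equations \eqref{young} with $i=\ell-2,\dots,1$ determine $\xi_{\ell-1},\dots,\xi_2$ one after another, as functions of $\tau_2,\dots,\tau_{\ell-1}$. By \eqref{old}, $\xi_1$ is a function of the same variables. The intervals $\tau_1,\dots,\tau_{\ell-1}$ vary independently, because $\ell-1\leq m$. So we can vary $\tau_1$ while $\tau_2,\dots,\tau_{\ell-1}$ and all the $\xi_j$ stay fixed. Put
\begin{equation}\label{phi}
\varphi_1(x)=x,\qquad\varphi_{j+1}(x)=W(\varphi_j(x))+\tau_{j+1}.
\end{equation}
Then $x_{0,j}=\varphi_j(\tau_1)$. Divide \eqref{young} with $i=0$ by $\varphi_\ell'(\tau_1)$. We get
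\begin{equation}\label{dep}
\sum_{j=1}^{\ell}\frac{\xi_j}{\varphi_j'(x)}=0
\end{equation}
identically in $x=\tau_1$, with constant coefficients and $\xi_\ell=1$. Note that $\tau_\ell$ does not enter this relation.

b) \emph{A Lie algebra.} Let $z_1,z_2,\dots$ be any sequence of points of $I$. Put $\tau_{j+1}=z_{j+1}-W(z_j)$; these numbers need not be positive. Then \eqref{phi} defines germs $\varphi_j$ at $z_1$ with $\varphi_j(z_1)=z_j$. Consider the germs of vector fields
$$
Z_j=\varphi_j^*\partial_x=\frac{1}{\varphi_j'(x)}\,\partial_x .
$$
Let $\Delta_j(z_1,\dots,z_{j-1})$ be the Wronskian of $1/\varphi_1',\dots,1/\varphi_j'$ at $z_1$. It is an analytic function on the connected set $I^{j-1}$. By \eqref{dep}, $\Delta_\ell$ vanishes on an open set, and so identically. On the other hand $\Delta_2=(1/W')'\not\equiv0$. Hence there is $r\geq2$ with $\Delta_r\not\equiv0$ and $\Delta_{r+1}\equiv0$.

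Choose the sequence so that $\Delta_r(z_i,\dots,z_{i+r-2})\neq0$ for all $i$. Almost every sequence has this property. The fields $Z_i,Z_{i+1},\dots$ are the pullbacks by $\varphi_i$ of the fields built from $z_i,z_{i+1},\dots$. So any $r$ consecutive fields are linearly independent. Any $r+1$ consecutive fields are linearly dependent, since they are analytic and their Wronskian vanishes identically. Therefore all blocks of $r$ consecutive fields span the same space $\mathcal A$.

Fix $j\geq r$ and replace $\tau_j$ by $\tau_j+t$, keeping the other $\tau_k$. The fields $Z_1,\dots,Z_j$ do not change. For $k\geq j$ the germ $\varphi_k$ becomes $\varphi_k\circ\exp(tZ_j)$, so $Z_k$ becomes $\exp(tZ_j)^*Z_k$. For small $t$, any $r$ consecutive fields among the first $j+r$ remain independent, and any $r+1$ remain dependent. So these fields still lie in the span $\mathcal A$ of $Z_1,\dots,Z_r$. Differentiating at $t=0$ we get $[Z_j,Z_k]\in\mathcal A$ for $j<k\leq j+r$. These $Z_k$ span $\mathcal A$, and so do the $Z_j$ with $j\geq r$. Thus $\mathcal A$ is a Lie algebra.

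c) \emph{The Schwarzian derivative.} The algebra $\mathcal A$ contains $Z_1=\partial_x$. By Lie's theorem there is a coordinate $u$ in which $Z_j=P_j(u)\partial_u$ with $\deg P_j\leq2$. The germ $U_j=u\circ\varphi_j^{-1}$ satisfies $U_j'=P_j(U_j)$. Hence its Schwarzian derivative
$$
\Sch U_j=\Bigl(\frac{U_j''}{U_j'}\Bigr)'-\frac12\Bigl(\frac{U_j''}{U_j'}\Bigr)^2=\Bigl(P_jP_j''-\frac12(P_j')^2\Bigr)(U_j)
$$
is a constant $\sigma_j$. We have $U_j(x)=U_{j+1}(W(x)+\tau_{j+1})$ near $z_j$, and the chain rule gives
$$
\sigma_j=\sigma_{j+1}(W')^2+\Sch W .
$$
By analyticity this holds on all of $I$. Subtracting the equations for $j=1$ and $j=2$ we get $\sigma_1-\sigma_2=(\sigma_2-\sigma_3)(W')^2$. As $W'$ is not constant, $\sigma_1=\sigma_2=\sigma_3$.

The Schwarzian derivatives of $x$, $e^{\gamma x}$ and $\tan\gamma x$ are $0$, $-\gamma^2/2$ and $2\gamma^2$. So we can choose $\Phi$ with $\Sch\Phi=\sigma_1$. Then $\Sch(\Phi\circ W)=\Sch\Phi$, which means that $\Phi\circ W$ is a M\"obius function of $\Phi$.
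\end{proof}

Since $\Phi(1-y)$ is a M\"obius function of $\Phi(y)$, condition (ii) can be rewritten as
\begin{equation}\label{gR}
\Phi(g(y))=R(\Phi(y))
\end{equation}
with a new function $R$ meromorphic on $\Phi(\C)$. From now on $R$ has this meaning.

\begin{lemma}\label{l:mer}
If an isochronous net satisfies {\rm (ii)}, then $R$ is a M\"obius map.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the quotient of $\C$ by the group of periods of $\Phi$. The function $\Phi$ identifies $\Gamma$ with $\Phi(\C)$. By \eqref{gR}, $g$ continues to a nonconstant holomorphic map $\Gamma\setminus E\to\Gamma$, where $E$ is closed and discrete. Formula \eqref{T} then defines an open holomorphic map $T\colon(\Gamma\setminus E)^m\to\Gamma^m$.

The domain of $T^q$ is obtained from $\Gamma^m$ by removing a proper analytic subset $q$ times in succession. So it is open, connected and dense. We have $T^q=\id$ on an open set of real points, and hence on this whole domain. Thus $T$ is injective on a dense open set.

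An open continuous map of manifolds that is injective on a dense open set is injective everywhere. Otherwise two disjoint open sets would have overlapping images, and so would their dense open subsets. Hence $T$ is injective, and so is $g$. By the same remark $R$ is injective on $\Phi(\C)$. By the Casorati--Weierstrass theorem it has no essential singularity at the removed points. So $R$ is a rational function of degree one.
\end{proof}

The next lemma is an application of Newman's theorem on periodic transformations \cite{New}. We include the short degree argument.

\begin{lemma}\label{l:new}
An isochronous net satisfying {\rm (iii)} is of the form \eqref{tr}.
\end{lemma}

\begin{proof}
Now $g$ is an analytic diffeomorphism of $\R$ with $g(y)=-y+o(|y|)$. So $T$ is an analytic diffeomorphism of $\R^m$, $T^q=\id$ everywhere, and
$$
Ty=T_0y+o(|y|),\qquad T_0y=(y_2-y_1,\dots,y_m-y_1,-y_1).
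$$
The map $T_0$ cyclically relabels the $N$ points $0,y_1,\dots,y_m$ modulo translations, so $T_0^N=\id$. Hence $F=T^N$ satisfies $F(y)=y+o(|y|)$. Let $r$ be the order of $F$, and put
$$
H=\tfrac1r\,(\id+F+\dots+F^{r-1}).
$$
Then $H\circ F=H$ and $H(y)=y+o(|y|)$. Both $F$ and $H$ are proper maps of degree one. In particular, $F$ preserves orientation.

By analyticity, the points whose $F$-orbit has fewer than $r$ elements form a null set. Choose a regular value of $H$ outside the image of this set. Its preimage splits into orbits of $r$ points, and the sign of $\det DH$ is constant on each orbit. So $r$ divides the degree of $H$, and $r=1$. It remains to apply Theorem~\ref{th:N}.
\end{proof}

The last lemma locates the asymptotes of $g$. The idea of following an analytic family of periodic orbits to a generic point of its boundary was used for billiards by Glutsyuk and Kudryashov \cite{GK}. The computation at that point resembles the singularity confinement test \cite{GRP}.

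\begin{lemma}\label{l:half}
Let $\alpha,\beta\in\R$, and let $g$ be a decreasing analytic diffeomorphism of $(\alpha,\infty)$ onto $(\beta,\infty)$. If $T^q$ is defined and equal to the identity on a nonempty open subset of $X=(\alpha,\infty)^m$, then $\alpha=\beta=0$.
\end{lemma}

\begin{proof}
Write $T=LG$, where $G$ applies $g$ to every coordinate and $Lu=(u_1-u_2,\dots,u_1-u_m,u_1)$. Let $\rho$ reverse the order of the coordinates. One checks that $\rho L\rho=L^{-1}$. So $\rho G$ conjugates $T^{-1}$ to $LG^{-1}$, which is the map \eqref{T} for the function $g^{-1}$. Replacing $g$ by $g^{-1}$ if necessary, we may assume that $\beta\leq\alpha$.

Let $D$ be the open set of $y\in X$ with $Ty,\dots,T^qy\in X$. Let $\Omega$ be the interior of $\{y\in D:T^qy=y\}$. It is nonempty and $T(\Omega)\subset\Omega$. By analyticity it is a union of components of $D$. It has the following property:
\begin{equation}\label{star}
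\text{if } z\in\overline\Omega \text{ and } z_1>\alpha, \text{ then } z_i>\alpha \text{ for all } i.
\end{equation}
Indeed, suppose that $z_i=\alpha$ and let $y\to z$ within $\Omega$. Then the coordinate $g(y_1)-g(y_i)$ of the point $Ty\in X$ tends to $-\infty$, which is impossible.

The set $X\setminus D$ has interior points: fix $y_1$ and take $y_2$ close to $\alpha$. Let $B$ be the set of $y\in X$ such that, for some $k\leq q$, the point $T^ky$ is defined and has at least two coordinates equal to $\alpha$. Since $T$ is a local diffeomorphism, $B$ is a finite union of submanifolds of codimension two. So there is a path in $X\setminus B$ from a point of $\Omega$ to a point outside $D$.

Let $\bar y$ be the first point of this path outside $\Omega$. Then $\bar y\notin D$, because $\Omega$ is closed in $D$. Let $z=T^k\bar y$, $k\leq q$, be its first iterate outside $X$. Then $z\in\overline\Omega$, and exactly one coordinate of $z$ equals $\alpha$. By \eqref{star} it is $z_1$.

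Let $y\to z$ within $\Omega$. Then $g(y_1)\to+\infty$, while $g(y_2),\dots,g(y_m)$ stay bounded. So all coordinates of $Ty$ tend to $+\infty$, and
$$
T^2y\longrightarrow(0,\dots,0,\beta)\in\overline\Omega .
$$
Since $m\geq2$, this gives $\alpha\leq0$ and $\alpha\leq\beta$. Hence $\alpha=\beta\leq0$. If $\alpha<0$, the limit point contradicts \eqref{star}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Under (iii) the statement is Lemma~\ref{l:new}. Under (i) or (ii), Lemmas~\ref{l:lie} and~\ref{l:mer} give \eqref{gR} with a M\"obius map $R$. This map is real and reverses the orientation of $\R\cup\{\infty\}$. If $g$ is affine, then $g'=-1$ by \eqref{jac}, and we get \eqref{tr} as in Theorem~\ref{th:N}. So assume that $g$ is not affine.

We first note that $g$ cannot continue to a decreasing analytic diffeomorphism of $(-\infty,\alpha)$ onto $(-\infty,\beta)$ with $\alpha,\beta\in\R$. Indeed, the change $y\mapsto-y$ replaces $g(y)$ by $-g(-y)$ in \eqref{T}. Lemma~\ref{l:half} would then give $\alpha=0$, whereas $g$ is defined at positive points.

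a) Let $\Phi(x)=\tan\gamma x$. Then $g$ continues to a lift of the circle diffeomorphism $R$, and $g(y)+y$ is periodic. So (iii) holds and $g$ is affine by Lemma~\ref{l:new}, contrary to our assumption.

b) Let $\Phi(x)=x$. Then $g(y)=\beta+h/(y-\alpha)$ with $h>0$. By the note above, we are on the branch $y>\alpha$. Lemma~\ref{l:half} gives $g(y)=h/y$.

c) Let $\Phi(x)=e^{\gamma x}$, and put $\R_+=(0,\infty)$. Suppose that $R(\R_+)\subset\R_+$. Then $R(u)=(au+b)/(cu+d)$ with nonnegative coefficients and $bc>ad$. With $u=e^{\gamma y}$ we have
$$
|g'(y)|=\frac{(bc-ad)u}{acu^2+(bc+ad)u+bd}.
$$
This is less than $1$ everywhere, unless $a=d=0$ and $g$ is affine. So this case is excluded by \eqref{jac}. The same argument applied to $g^{-1}$ excludes $R^{-1}(\R_+)\subset\R_+$.

Let $(u_1,u_2)$ be the component of $\R_+\cap R^{-1}(\R_+)$ that contains $\Phi(1-I)$, and let $(v_1,v_2)$ be its image under $R$. Neither interval is all of $\R_+$. At the left end of the component, $u_1=0$ or $v_2=\infty$. At the right end, $u_2=\infty$ or $v_1=0$. Hence either $u_1=v_1=0$ or $u_2=v_2=\infty$, and the other two endpoints are finite and positive. The first alternative is excluded by the note above. In the second, Lemma~\ref{l:half} gives $u_1=v_1=1$. Thus $R(u)=1+\kappa/(u-1)$ with $\kappa>0$, which is \eqref{kappa}. By Lemma~\ref{l:kappa}, $\kappa=1$. So $h^y+h^{g(y)}=1$ with $h=e^{-\gamma}$.

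In cases b) and c), admissibility shows that $W$ is one of the functions of Theorem~\ref{th:ex}. That theorem gives the restrictions on $h$ and $N$ and the value of $q$.
\end{proof}

\begin{example}
Let $W$ be admissible, and let $f$ coincide on $I$ with a nonconstant polynomial or trigonometric polynomial. Then (ii) holds, and $W$ is not in the list. So for every $N\geq3$ the periodic configurations form a null set. No monotonicity or smallness of $f$ is needed.
\end{example}

\begin{remark}
By Theorem~\ref{th:main}, no number $q\leq 2N-2$ other than $N$ and $N+2$ is the period of an admissible net. For $N\geq4$ the functions \eqref{log} are the only admissible ones of period $N+2$. We do not know whether there is an isochronous admissible net with $q\geq2N-1$ that satisfies neither (ii) nor (iii).
\end{remark}

\end{document}
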